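# Neural Collapse in Deep Linear Residual Networks: From Imbalanced Data to Balanced Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

When a deep linear network is trained on unconstrained features with the mean squared error (MSE) loss, the optimal classifiers of balanced classes form an orthogonal frame (OF) or a simplex equiangular tight frame (ETF). Class imbalance breaks this symmetry at every depth. We ask whether a linear architecture can restore it with no reweighting, normalization or frozen layer, and we show that it can. Consider $L$ linear residual blocks whose branches have $D$ layers each. If $D\ge3$, $L\ge5$ and the class sizes lie in an explicit window, then the classifier of every global minimizer is exactly an OF, or exactly a simplex ETF when there is a last-layer bias. For many classes, the window admits every imbalance ratio below $\exp(2t_*\sqrt{L^2-4L})$, where $t_*\approx0.874$ for $D=3$. In this many-class regime, both thresholds and both ends of the window are sharp. The imbalance is absorbed by the hidden layers, whose class-means need not be orthogonal. The proofs rest on an exact formula for the weight decay cost and on a theorem about sums of projections. For cross-entropy and other smooth losses, we show that the optimal classifiers form a tight frame, given enough blocks and small weight decay on the branches.

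## 1. Introduction

Deep classifiers trained to very small loss tend to reach the same last-layer geometry. Papyan et al. (2020) named this pattern Neural Collapse ($\mathcal{NC}$) and described it by four properties:

- **($\mathcal{NC}1$)** Every feature equals the mean of its class.
- **($\mathcal{NC}2$)** The centered class-means form a simplex ETF.
- **($\mathcal{NC}3$)** Each classifier is parallel to its class-mean.
- **($\mathcal{NC}4$)** The network predicts the class with the nearest mean.

Dang et al. (2023) studied a chain of linear layers on top of the unconstrained features model (UFM), trained with the MSE loss. For balanced data, the optimal classifiers form an OF without bias and a simplex ETF with bias. For imbalanced data without bias, they form a general orthogonal frame (GOF). Each class then keeps its own axis through all layers and solves its own scalar problem, and larger classes receive longer classifiers. The same inequality of norms is observed in long-tailed recognition, where correcting it improves accuracy on rare classes (Kang et al., 2020).

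Lengthening the chain never removes this inequality. This leads to our question: *is the GOF forced by linearity, or can a linear network turn imbalanced data into exactly balanced classifiers?*

**Contributions:** We answer the question for linear residual networks with $L$ blocks and $D$ layers per branch.

**1. UFM + MSE + imbalanced + residual network:** For $D\ge3$, $L\ge5$ and class sizes in an explicit window, every global minimizer has an exact OF or ETF classifier (Theorem 3.1). Every dataset is covered by suitable hyperparameters.

**2. Sharp thresholds:** Branches with $D\le2$ never equalize imbalanced classes (Theorem 3.4). For $D\ge3$ and many classes, the window cannot be extended at either end, and there is no window if $L\le4$ (Theorem 3.5). The first threshold separates the branch depths of the basic and bottleneck blocks of He et al. (2016).

**3. UFM + smooth loss + residual network:** Inside the window, the least weight decay needed to produce a given output depends only on its rank and on the product of its nonzero singular values (Theorem 4.1). We deduce that optimal classifiers form a tight frame for any smooth loss, including cross-entropy (CE) (Theorem 4.2).

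**Related works:** The UFM (Mixon et al., 2022; Fang et al., 2021) explains $\mathcal{NC}$ for balanced data (Zhu et al., 2021; Tirer & Bruna, 2022). Under imbalance its optimal geometry is skewed (Fang et al., 2021; Thrampoulidis et al., 2022). This remains true for deep linear chains, without bias (Dang et al., 2023) and with it (Liu, 2024). Symmetry has been restored by freezing the classifier (Yang et al., 2022) or by changing the loss (Behnia et al., 2023; Kini et al., 2024). With CE, deep chains can prefer low-rank solutions to the ETF even for balanced data (Garrod & Keating, 2024; Garrod et al., 2026). Súkeník et al. (2025) prove approximate $\mathcal{NC}$ for nonlinear residual networks as the depth grows.

The closest work on our architecture is Boix-Adserà (2025), who computes the weight decay cost for $D\in\{1,2\}$. There the cost is a sum over singular values, as it is for chains (see Dai et al., 2021). Our results come from the failure of this additivity when $D\ge3$.

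The window first appeared in the classification, by Kruglyak, Rabanovich and Samoĭlenko (2002; 2003), of the *scalar* matrices that are sums of $L$ projections. Non-scalar sums were constructed by Calderbank et al. (2011) under more restrictive conditions on the spectrum. Lemma B.1 covers every spectrum in the window. We pass between products and sums of matrices by the theorem of Klyachko (2000), in the real form due to Alekseev et al. (2001).

**Notation:** We write $\mathbf w_k$ for the $k$-th row of $\mathbf W$, and $\sigma_1(\cdot)\ge\sigma_2(\cdot)\ge\dots$ for singular values. Matrix norms and inner products are Frobenius unless marked otherwise. Projections are orthogonal and may be zero. The rows of $\mathbf W$ form an OF if $\mathbf W\mathbf W^\top$ is a positive multiple of $\mathbf I_K$. They form a simplex ETF if it is a positive multiple of $\mathbf I_K-\frac1K\mathbf 1_K\mathbf 1_K^\top$.

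## 2. Problem Setup

There are $K\ge3$ classes, of sizes $n_1\ge\dots\ge n_K\ge1$. Let $N=\sum_kn_k$, and let $\mathbf Y\in\mathbb R^{K\times N}$ be the one-hot label matrix.

### 2.1. Formulation with Residual Blocks

Fix a width $d\ge K$. The free features $\mathbf H_0\in\mathbb R^{d\times N}$ pass through $L$ blocks and a classifier $\mathbf W\in\mathbb R^{K\times d}$:

$$\mathbf H_l=(\mathbf I+\mathbf A_l)\mathbf H_{l-1},\qquad \mathbf A_l=\mathbf A_{l,D}\cdots\mathbf A_{l,1},\qquad \mathbf Z=\mathbf W\mathbf H_L,$$

where $\mathbf A_{l,i}\in\mathbb R^{d\times d}$. With $\lambda_W,\lambda_H,\lambda>0$, the weight decay is

$$\Omega=\frac{\lambda_W}2\|\mathbf W\|^2+\frac{\lambda_H}2\|\mathbf H_0\|^2+\frac\lambda2\sum_{l=1}^L\sum_{i=1}^D\|\mathbf A_{l,i}\|^2 .$$

The training problem is

$$\min\ \frac1{2N}\|\mathbf Z+\mathbf b\mathbf 1_N^\top-\mathbf Y\|^2+\Omega. \tag{1}$$

We treat the *bias-free* setting $\mathbf b=\mathbf 0$ and the *last-layer bias* setting, in which $\mathbf b$ is free.

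Let $R(\mathbf Z)$ be the least value of $\Omega$ among the parameters with output $\mathbf Z$. We call parameters attaining it a *minimal factorization* of $\mathbf Z$. Every global minimizer of (1) is a minimal factorization of its own output.

### 2.2. Levels and the Window

Put $\gamma=\sqrt{\lambda_W\lambda_H}$. A block that stretches one direction by the factor $e^t$, $t\ge0$, costs

$$c(t)=\frac{\lambda D}2(e^t-1)^{2/D}.$$

For $D\ge3$, let $t_0=\log(D/2)$, let $t_*$ be the positive root of $1-e^{-t}=2t/D$, and let $\mu_*=c(t_*)/t_*$. The numbers $t_*$ and $\mu_*/\lambda$ depend only on $D$.

**Definition 2.1 (Level and window).** Let $D\ge3$. The *level* of a number $\sigma>0$ and the *window* of $L$ blocks are

$$\tau(\sigma)=\frac1{t_*}\log\frac{\gamma\sigma}{\mu_*},\qquad \mathcal I_L=\{x\in\mathbb R:\ x(L-x)\ge L\}.$$

The window is empty for $L\le3$ and is a single point for $L=4$. For $L\ge4$ it equals $[\alpha_L,L-\alpha_L]$, where $\alpha_L=\frac12(L-\sqrt{L^2-4L})\in(1,2]$.

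Weight decay shrinks the singular values of the output. We will bound the shrinkage by

$$\Delta=\min\{N\gamma,\sqrt{2N\rho}\},\qquad \rho=\min_{j\in\{0,\dots,L\}}\big(\gamma\sqrt{n_1}\,e^{-jt_*}+j\mu_*t_*\big).$$

When $\Delta\le\frac12\sqrt{n_K}$, the extreme levels of the data are defined as

$$\tau_-=\tau(\sqrt{n_K}-\Delta),\qquad\tau_+=\tau(\sqrt{n_1}).$$

## 3. Neural Collapse in Deep Linear Residual Networks with MSE Loss and Imbalanced Data

In this section $r=K$ in the bias-free setting, and $r=K-1$ with last-layer bias.

### 3.1. Exact OF and ETF Classifiers

**Theorem 3.1.** *Let $D\ge3$, $L\ge5$ and $\Delta\le\frac12\sqrt{n_K}$. Assume that*

$$\alpha_L+\frac1r\le\tau_-,\qquad\tau_+\le L-\alpha_L-\min\Big\{1,\frac Lr\Big\}. \tag{2}$$

*For every global minimizer of (1) there is $t\ge t_0$ with $|t_*/t-1|<1/r$ such that the following hold, with $\mu=c'(t)$.*

*($\mathcal{NC}1$) For $l=0,\dots,L$ we have $\mathbf H_l=\overline{\mathbf H}_l\mathbf Y$, where $\overline{\mathbf H}_l=[\mathbf h_{l,1},\dots,\mathbf h_{l,K}]$.*

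*($\mathcal{NC}2$) The classifiers satisfy*

$$\mathbf W\mathbf W^\top=\frac\mu{\lambda_W}\begin{cases}\mathbf I_K&\text{in the bias-free setting},\\ \mathbf I_K-\frac1K\mathbf 1_K\mathbf 1_K^\top&\text{with last-layer bias}.\end{cases}$$

*(Blocks) Each branch is $\mathbf A_l=(e^t-1)\boldsymbol\Pi_l$ for a projection $\boldsymbol\Pi_l$.*

*In the bias-free setting we also have:*

*($\mathcal{NC}3$) With $\kappa_k=\frac12\big(1+\sqrt{1-4N\mu/n_k}\big)$,*

$$\mathbf h_{L,k}=\frac{\lambda_W\kappa_k}\mu\mathbf w_k,\qquad \mathbf W\overline{\mathbf H}_L=\operatorname{diag}\{\kappa_k\},\qquad\overline{\mathbf H}_0^\top\overline{\mathbf H}_0=\frac\mu{\lambda_H}\operatorname{diag}\Big\{\frac1{n_k}\Big\}.$$

*(Hidden layers) If two classes satisfy $\sqrt{n_k}<\sqrt{n_j}<\frac D2(\sqrt{n_k}-\Delta)$, then the class-means of some layer $0<l<L$ are not pairwise orthogonal.*

The proof is in Appendix D, and its idea is as follows. For $D\ge3$, the cost per unit of logarithmic gain, $c(t)/t$, is least at $t_*>0$. The network therefore buys gain in packets of a fixed size. If each class kept its own axis, it would receive a whole number of packets, and the rounding error would appear in $\|\mathbf w_k\|$. Packets placed along oblique directions are shared between classes, so only their total has to be rounded. All classes then face the same marginal cost of gain, and this cost is $\lambda_W\|\mathbf w_k\|^2$. Sharing is possible when a certain matrix of levels is a sum of $L$ projections, which is where $\mathcal I_L$ enters.

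We draw three consequences.

- **The classifiers forget the class sizes.** Their Gram matrix is exactly that of the balanced problem, up to scale. Even the scale is almost independent of the data, since $\mu=\mu_*(1+O(1/K))$ for fixed $D$.
- **The tolerated imbalance is exponential in depth.** The window has length $\sqrt{L^2-4L}$. Fix any ratio $n_1/n_K<\exp(2t_*\sqrt{L^2-4L})$. For large $K$, condition (2) holds once $N\gamma$ is small and $\lambda$ centers the levels. For $D=3$ the bound is about $50$, $427$ and $2\cdot10^4$ at $L=5$, $6$ and $8$.
- **Collapse is not uniform across layers.** In the bias-free chain of Dang et al. (2023), the class-means are orthogonal at every layer. Here they are orthogonal at both ends of the network, but not in between as soon as two class sizes are close and unequal.

**Remark 3.2.** The theorem applies to every dataset and every $\lambda_W,\lambda_H$, provided that $\lambda$ is small and $L\ge\tau(\sqrt{n_1})+3$. Indeed, the choice $j=\lceil\tau(\sqrt{n_1})\rceil$ gives $\rho=O(\lambda\log(1/\lambda))$, so $\Delta\to0$ and $\tau_-\to\infty$ as $\lambda\to0$. This includes the regime $n_K<N^2\lambda_W\lambda_H$, in which the plain UFM sends the minority classifiers to zero (Dang et al., 2023, Theorem 4.1).

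**Remark 3.3.** The conclusion on hidden layers also holds for balanced data whenever $[\tau_-,\tau_+]$ is at distance at least $1/K$ from the integers (see Appendix D).

### 3.2. Sharpness of the Thresholds

We first show that three layers per branch are necessary.

**Theorem 3.4.** *Let $D\in\{1,2\}$, let $L$ and the weight decays be arbitrary, and consider a global minimizer of (1). In the bias-free setting, $n_j>n_k$ and $\mathbf w_k\ne\mathbf 0$ imply $\|\mathbf w_j\|>\|\mathbf w_k\|$. With last-layer bias, the classifiers can form a simplex ETF only if the data are balanced.*

For $D\ge3$ and levels outside the window, one slightly larger class is enough to break the symmetry.

**Theorem 3.5.** *Let $D\ge3$, $L\ge1$ and $\tau^\circ\in\mathbb R\setminus\mathcal I_L$. There are $\varepsilon>0$ and $K_0$, depending only on $D,L,\tau^\circ$, with the following property. Suppose that*

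$$K\ge K_0,\qquad n_1>n_2=\dots=n_K,\qquad\Delta\le\tfrac12\sqrt{n_K},\qquad|\tau_\pm-\tau^\circ|<\varepsilon .$$

*Then no global minimizer of (1) has an OF classifier in the bias-free setting, and none has an ETF classifier with last-layer bias.*

Both proofs are in Appendix E. The hypotheses of Theorem 3.5 can be met for every $K\ge K_0$: take $n_1=n_2+1$ large, take $N\gamma\le1$, and choose $\lambda$ so that $\tau_+=\tau^\circ$.

Theorems 3.1 and 3.5 therefore identify the window. If a closed interval lies in the interior of $\mathcal I_L$, then for large $K$ all data with levels in that interval are equalized. If an open interval is not contained in $\mathcal I_L$, then for every large $K$ some data with levels in that interval are not. In particular, no interval works when $L\le4$. Particular datasets may still be equalized outside the window.

## 4. The Weight Decay Cost and General Losses

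Theorem 3.1 comes from a property of the architecture that does not involve the loss. For $D\ge3$, $s\in\mathbb R$ and $\theta\ge0$, define

$$\Psi_s(\theta)=\min_{t\ge t_0}\big[e^{s-\theta t}+\theta c(t)\big].$$

**Theorem 4.1.** *Let $D\ge3$ and $L\ge5$. Let $\mathbf Z=\mathbf U\operatorname{diag}\{\sigma_1,\dots,\sigma_r\}\mathbf V^\top$ be a compact SVD of any rank $r\ge1$, with*

$$\alpha_L+\frac1r\le\tau(\sigma_r),\qquad\tau(\sigma_1)\le L-\alpha_L-\min\Big\{1,\frac Lr\Big\}.$$

*Let $\bar s$ and $\bar\tau$ be the averages of $\log(\gamma\sigma_j)$ and of $\tau(\sigma_j)$. Then*

$$R(\mathbf Z)=r\min_{m\in\{\lfloor r\bar\tau\rfloor,\lceil r\bar\tau\rceil\}}\Psi_{\bar s}(m/r).$$

*For every minimal factorization there are such an $m$ and a $t\ge t_0$, with $|t_*/t-1|<1/r$ and $\mu:=e^{\bar s-mt/r}=c'(t)$, for which*

$$\lambda_W\mathbf W\mathbf W^\top=\mu\mathbf U\mathbf U^\top,\qquad\lambda_H\mathbf H_0^\top\mathbf H_0=\mu\mathbf V\mathbf V^\top,\qquad\mathbf A_l=(e^t-1)\boldsymbol\Pi_l .$$

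*The $\boldsymbol\Pi_l$ are projections of total rank $m$ onto subspaces of $\operatorname{col}\mathbf H_0=\operatorname{row}\mathbf W$.*

For a general loss, let $g\ge0$ be a function on $\mathbb R^{K\times N}$ with $\frac1N$-Lipschitz gradient. The MSE loss in (1) and the averaged CE loss qualify, for any class sizes. Consider

$$f^*=\min\ g(\mathbf Z+\mathbf b\mathbf 1_N^\top)+\Omega+\frac{\lambda_b}2\|\mathbf b\|^2, \tag{3}$$

either with $\lambda_b\ge0$ or with $\mathbf b=\mathbf 0$.

**Theorem 4.2.** *For $D\ge3$ there are constants $\varepsilon_D>0$ and $j_D$ such that the following holds. If*

$$\lambda\le\varepsilon_DN\lambda_W\lambda_H\qquad\text{and}\qquad L\ge j_D+\frac{f^*}{\mu_*t_*},$$

*then at every global minimizer of (3), $\mathbf W\mathbf W^\top$ is a positive multiple of the projection onto $\operatorname{col}\mathbf Z$. For CE we also have $\mathbf 1_K^\top\mathbf W=\mathbf 0$, so the classifiers form a simplex ETF whenever $\operatorname{rank}\mathbf Z=K-1$.*

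The two theorems are proved in Appendices C and F.

**Remark 4.3.** Since $f^*\le g(\mathbf 0)$, the second condition holds for all large $L$. We have not optimized it. For CE and rank $r$, the matrix $\mathbf W\mathbf W^\top$ is proportional to a best rank-$r$ approximation of $\mathbf I_K-\frac1K\mathbf 1_K\mathbf 1_K^\top$. This is the geometry that Dang et al. (2023, Theorem 3.1) found for MSE and *balanced* data. Theorem 4.2 does not determine $r$.

## 5. A Worked Example

We evaluate the formulas on the direct optimization setting of Dang et al. (2023). It is bias-free, the class sizes are $(200,100,50,50)$, and all weight decays equal $5\cdot10^{-4}$. In the plain UFM, their Theorem 4.1 gives the squared classifier norms

$$13.94,\qquad9.80,\qquad6.87,\qquad6.87 .$$

Now insert $L=16$ blocks with $D=3$ and the same weight decay. Then $t_*\approx0.8742$, $\mu_*\approx2.144\lambda$ and $\Delta\le N\gamma=0.2$. Hence

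$$\tau_->1.33>\alpha_{16}+\tfrac14\approx1.322,\qquad\tau_+\approx2.16 .$$

Condition (2) holds, so the four classifiers of every global minimizer are orthogonal and have exactly the same length. Since $\sqrt{100}<\frac32(\sqrt{50}-0.2)$, some hidden layer has non-orthogonal class-means.

## 6. Concluding Remarks

Linearity does not force the optimal classifiers to reflect the class sizes. Residual branches with at least three layers let the classes share their amplification, and this restores the balanced classifier geometry exactly. For many classes, the range in which this always happens is $\mathcal I_L$.

Our results concern global minimizers. For $D\ge3$, a solution of the plain UFM with all branches set to zero is a local minimizer of (1), because the branches enter the loss at order $D$ and the penalty at order two. Which initializations lead to the equalized solutions remains open, as does the case of nonlinear branches.

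---

# Appendix

Appendix A rewrites the weight decay cost as a problem about sums of symmetric matrices, and Appendix B treats sums of projections. Appendices C–F prove the theorems.

## A. Supporting Lemmas

We use two standard facts about symmetric matrices. The map $\mathbf X\mapsto\operatorname{tr}\phi(\mathbf X)$ is strictly convex when $\phi$ is, and $\operatorname{tr}e^{\mathbf X}$ is strictly increasing in the semidefinite order. We also need the following result.

**Theorem A.1** (Klyachko, 2000; Alekseev et al., 2001, Theorem 4.2)**.** *Let $x_{ij}$, for $i\le q$ and $j\le r$, be real numbers. The following are equivalent.*

1. *There are real $r\times r$ matrices with product $\mathbf I$, the $i$-th having singular values $e^{x_{i1}},\dots,e^{x_{ir}}$.*
2. *There are real symmetric $r\times r$ matrices with sum $\mathbf 0$, the $i$-th having eigenvalues $x_{i1},\dots,x_{ir}$.*

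### A.1. The Functions $c$ and $\Psi_s$

Put $p=2/D$. For $t>0$ we have $c'(t)=\lambda e^t(e^t-1)^{p-1}$, and

$$c''(t)=\lambda e^t(e^t-1)^{p-2}(pe^t-1),\qquad c'(t)(e^t-1)-c(t)=c(t)(pe^t-1). \tag{4}$$

So $c$ is strictly convex on $[0,\infty)$ if $D\le2$, and on $[t_0,\infty)$ if $D\ge3$.

**Lemma A.2.** *Let $D\ge3$. Then $t_*>t_0$, $c'(t_*)=\mu_*$, and $c(t)\ge\mu_*t$ with equality only at $0$ and $t_*$. The function $\Psi_s$ is convex on $[0,\infty)$, and its unique minimizer is $\max\{0,(s-\log\mu_*)/t_*\}$. In particular, $\Psi_s$ is strictly monotone on each side of this point.*

*Proof.* The derivative of $c(t)/t$ has the sign of $p-(1-e^{-t})/t$. This expression increases strictly from $p-1<0$ and vanishes at $t_*$. Also $p=(1-e^{-t_*})/t_*>e^{-t_*}$, so $t_*>t_0$. This proves the claims on $c$.

Substitute $y=\theta t$. The function $e^{s-y}+\theta c(y/\theta)$ is jointly convex on the cone $\{\theta>0,\ y\ge t_0\theta\}\cup\{(0,0)\}$, so $\Psi_s$ is convex. This function is at least $e^{s-y}+\mu_*y$, with equality exactly when $y=\theta t_*$. The lower bound has the unique minimizer $y=\max\{0,s-\log\mu_*\}$ on $[0,\infty)$. ∎

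### A.2. An Additive Form of the Cost

Let $\mathbf Z=\mathbf U\boldsymbol\Sigma\mathbf V^\top$ be a compact SVD of rank $r\ge1$. Put $s_j=\log(\gamma\sigma_j)$ and $\mathbf S=\operatorname{diag}\{s_j\}$. For positive semidefinite $r\times r$ matrices $\mathbf X_1,\dots,\mathbf X_L$, define

$$\boldsymbol\Lambda=\exp\Big(\mathbf S-\sum_l\mathbf X_l\Big),\qquad J(\mathbf X)=\operatorname{tr}\boldsymbol\Lambda+\sum_l\operatorname{tr}c(\mathbf X_l).$$

**Lemma A.3.** *For every $D$ and every width $d\ge r$, we have $R(\mathbf Z)=\min J$. For each minimal factorization there is a minimizer $\mathbf X$ of $J$ with the following properties.*

*(a) We have $\operatorname{col}\mathbf W=\operatorname{col}\mathbf U$ and $\operatorname{row}\mathbf H_0=\operatorname{col}\mathbf V$. The nonzero eigenvalues of $\lambda_W\mathbf W\mathbf W^\top$, and those of $\lambda_H\mathbf H_0^\top\mathbf H_0$, are the eigenvalues of $\boldsymbol\Lambda$.*

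*(b) Suppose that $\mathbf X_l=t\mathbf P_l$ for all $l$, with $t>0$ and projections $\mathbf P_l$. Then $\mathbf A_l=(e^t-1)\boldsymbol\Pi_l$, where $\boldsymbol\Pi_l$ is a projection of the same rank as $\mathbf P_l$ onto a subspace of $\operatorname{col}\mathbf H_0=\operatorname{row}\mathbf W$.*

*Proof.* **Upper bound.** Given $\mathbf X$, put $\mathbf X_0=\mathbf S-\sum_{l\ge1}\mathbf X_l$. Apply Theorem A.1 to

$$\tfrac12\mathbf X_0+\mathbf X_L+\dots+\mathbf X_1+\tfrac12\mathbf X_0-\mathbf S=\mathbf 0.$$

We obtain $\mathbf E,\mathbf F$ with the singular values of $e^{\mathbf X_0/2}$, and $\mathbf C_l$ with those of $e^{\mathbf X_l}$, such that $\mathbf E\mathbf C_L\cdots\mathbf C_1\mathbf F$ has singular values $\gamma\sigma_j$.

Take polar decompositions of $\mathbf C_1,\dots,\mathbf C_L$ in turn, each time moving the orthogonal factor into the next matrix on the left. This makes every $\mathbf C_l$ symmetric with $\mathbf C_l\succeq\mathbf I$. After multiplying $\mathbf E$ and $\mathbf F$ by orthogonal matrices, the product equals $\gamma\boldsymbol\Sigma$. Now take

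$$\mathbf W=\mathbf U\mathbf E/\sqrt{\lambda_W},\qquad\mathbf H_0=\mathbf F\mathbf V^\top/\sqrt{\lambda_H},\qquad\mathbf A_{l,i}=(\mathbf C_l-\mathbf I)^{1/D},$$

padded with zeros to width $d$. The output is $\mathbf Z$, and $\Omega=J(\mathbf X)$.

**Lower bound.** Take any parameters with output $\mathbf Z$. Each space $\mathcal V_l=\operatorname{col}(\mathbf H_l\mathbf V)$ has dimension $r$. Let the columns of $\mathbf Q_l$ be an orthonormal basis of it, and put

$$\mathbf E=\sqrt{\lambda_W}\,\mathbf U^\top\mathbf W\mathbf Q_L,\qquad\mathbf C_l=\mathbf Q_l^\top(\mathbf I+\mathbf A_l)\mathbf Q_{l-1},\qquad\mathbf F=\sqrt{\lambda_H}\,\mathbf Q_0^\top\mathbf H_0\mathbf V .$$

Then $\mathbf E\mathbf C_L\cdots\mathbf C_1\mathbf F=\gamma\boldsymbol\Sigma$. Theorem A.1 gives symmetric matrices $\mathbf X_E,\mathbf X'_l,\mathbf X_F$ with sum $\mathbf S$, whose eigenvalues are the logarithms of the singular values of $\mathbf E,\mathbf C_l,\mathbf F$. Let $\mathbf X_l$ be the positive part of $\mathbf X'_l$.

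Horn's inequality states that $\sum_j\sigma_j(\mathbf A_l)^p\le\sum_j\prod_i\sigma_j(\mathbf A_{l,i})^p$. Combining it with the AM–GM inequality, and then using $\sigma_j(\mathbf C_l)\le1+\sigma_j(\mathbf A_l)$ as in Boix-Adserà (2025), we get

$$\frac\lambda2\sum_i\|\mathbf A_{l,i}\|^2\ge\frac\lambda p\sum_j\sigma_j(\mathbf A_l)^p\ge\operatorname{tr}c(\mathbf X_l). \tag{5}$$

Therefore

$$\Omega\ge\frac{\operatorname{tr}e^{2\mathbf X_E}+\operatorname{tr}e^{2\mathbf X_F}}2+\sum_l\operatorname{tr}c(\mathbf X_l)\ge\operatorname{tr}e^{\mathbf X_E+\mathbf X_F}+\sum_l\operatorname{tr}c(\mathbf X_l)\ge J(\mathbf X).$$

**Equality conditions.** For a minimal factorization, all three inequalities are equalities. The first gives $\sqrt{\lambda_W}\,\mathbf W=\mathbf U\mathbf E\mathbf Q_L^\top$ and $\sqrt{\lambda_H}\,\mathbf H_0=\mathbf Q_0\mathbf F\mathbf V^\top$. The second gives $\mathbf X_E=\mathbf X_F$, and the third gives $\mathbf X_l=\mathbf X'_l$. Hence $e^{2\mathbf X_E}=e^{2\mathbf X_F}=\boldsymbol\Lambda$, which proves (a).

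For (b), put $\beta=e^t-1$ and $m_l=\operatorname{rank}\mathbf P_l$. By equality in (5), $\mathbf A_l$ has exactly $m_l$ nonzero singular values, all equal to $\beta$. The matrix $\mathbf C_l$ has $m_l$ singular values equal to $1+\beta$. So $\|\mathbf x+\mathbf A_l\mathbf x\|=(1+\beta)\|\mathbf x\|$ on an $m_l$-dimensional subspace of $\mathcal V_{l-1}$. Equality in the triangle inequality gives $\mathbf A_l\mathbf x=\beta\mathbf x$ there. Since $\|\mathbf A_l\|^2=m_l\beta^2$, the matrix $\mathbf A_l$ vanishes on the orthogonal complement. Thus $\mathbf A_l=\beta\boldsymbol\Pi_l$ and $\mathcal V_l=\mathcal V_{l-1}$. Finally, $\mathcal V_0=\operatorname{col}\mathbf H_0$ and $\mathcal V_L=\operatorname{row}\mathbf W$. ∎

**Corollary A.4.** *The cost $R(\mathbf Z)$ depends only on the singular values of $\mathbf Z$, and $R(\mathbf Z+\mathbf Z')\le R(\mathbf Z)+R(\mathbf Z')$. If $D\ge3$, then for unit vectors $\mathbf u,\mathbf v$, any $\delta\ge0$ and $j\in\{0,\dots,L\}$,*

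$$R(\delta\mathbf u\mathbf v^\top)\le\gamma\delta e^{-jt_*}+j\mu_*t_* . \tag{6}$$

*Proof.* The first claim is immediate from Lemma A.3. Two networks placed side by side form a network of width $2d$ with output $\mathbf Z+\mathbf Z'$, and $\min J$ does not depend on the width. For (6), set $j$ of the scalars $\mathbf X_l$ equal to $t_*$ and the others to zero. ∎

**Lemma A.5.** *Let $D\ge3$, and let $\mathbf X$ minimize $J$. Then $\boldsymbol\Lambda$ commutes with every $\mathbf X_l$. If a unit vector satisfies $\boldsymbol\Lambda\mathbf u=\mu\mathbf u$ and $\mathbf X_l\mathbf u=t\mathbf u$ with $t>0$, then $c'(t)=\mu$ and $t\ge t_0$.*

*Proof.* Conjugate $\mathbf X_l$ by $e^{\epsilon\mathbf G}$, with $\mathbf G$ skew-symmetric. Stationarity gives $\operatorname{tr}(\boldsymbol\Lambda[\mathbf G,\mathbf X_l])=0$ for all such $\mathbf G$, so $[\boldsymbol\Lambda,\mathbf X_l]=\mathbf 0$.

Adding $\epsilon\mathbf u\mathbf u^\top$ to $\mathbf X_l$, with $\epsilon\ge-t$, changes $J$ by $\mu(e^{-\epsilon}-1)+c(t+\epsilon)-c(t)$. Differentiating at $\epsilon=0$ gives $c'(t)=\mu$. By (4), the change at $\epsilon=-t$ is $c(t)(pe^t-1)$. It must be nonnegative, so $t\ge t_0$. ∎

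## B. Sums of Projections

The next lemma is due to Kruglyak et al. (2002; 2003) when $\boldsymbol\Theta$ is scalar. Our proof minimizes a potential, in the spirit of Casazza & Fickus (2009).

**Lemma B.1.** *Every real symmetric matrix $\boldsymbol\Theta$ with integer trace and spectrum in $\mathcal I_L$ is a sum of $L$ real projections.*

*Proof.* Minimize $\|\boldsymbol\Theta-\sum_l\mathbf P_l\|^2$ over the $L$-tuples of projections with total rank $\operatorname{tr}\boldsymbol\Theta$. This set is compact, and it is nonempty because $\mathcal I_L\subset(0,L)$. At a minimizer, the residual $\boldsymbol\Gamma=\boldsymbol\Theta-\sum_l\mathbf P_l$ has trace zero. Rotating one projection, as in Lemma A.5, shows that $\boldsymbol\Gamma$ commutes with each $\mathbf P_l$, and hence with $\boldsymbol\Theta$.

Suppose that $\boldsymbol\Gamma\ne\mathbf 0$. Then it has eigenvalues $e_+>0>e_-$, with eigenspaces $\mathcal E_+$ and $\mathcal E_-$. Superscripts $\pm$ denote restrictions to these spaces. Let $x_i$ and $y_j$ be the eigenvalues of $\boldsymbol\Theta^+$ and $\boldsymbol\Theta^-$, and put $\delta=e_+-e_->0$.

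**Step 1: relabeling.** Permuting $\mathbf P_1^-,\dots,\mathbf P_L^-$, while keeping all projections unchanged on $\mathcal E_-^\perp$, gives another minimizer with the same residual. By averaging over permutations, we may assume that

$$\nu:=\sum_l\dim\ker\mathbf P_l^+\cdot\operatorname{rank}\mathbf P_l^-\ \ge\ \frac1L\sum_i(L-x_i+e_+)\sum_j(y_j-e_-)\ >\ \sum_{i,j}\frac{(L-x_i)y_j}L .$$

Every term of the last sum is positive. If $x_i\le y_j$, the term is at least $x_i(L-x_i)/L\ge1$. Therefore

$$\nu>\#\{(i,j):x_i\le y_j\}. \tag{7}$$

**Step 2: choosing a direction.** On linear maps $\mathbf T:\mathcal E_-\to\mathcal E_+$, define the self-adjoint operators

$$\mathcal D_l\mathbf T=\mathbf P_l^+\mathbf T-\mathbf T\mathbf P_l^-,\qquad\mathcal D\mathbf T=\boldsymbol\Theta^+\mathbf T-\mathbf T\boldsymbol\Theta^-=\delta\mathbf T+\sum_l\mathcal D_l\mathbf T .$$

The eigenvalues of $\mathcal D$ are the numbers $x_i-y_j$. The $(-1)$-eigenspaces of the $\mathcal D_l$ have dimensions summing to $\nu$. By (7), there are maps $\mathbf T_l$, not all zero, such that $\mathcal D_l\mathbf T_l=-\mathbf T_l$ and $\sum_l\mathbf T_l$ lies in the positive spectral subspace of $\mathcal D$. Write $\sum_l\mathbf T_l=\mathcal D\mathbf M$ with $\mathbf M$ in that subspace, and put $\mathbf M_l=\mathbf T_l+\mathbf M$. Then

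$$\sum_l\mathcal D_l\mathbf M_l=-\delta\mathbf M,\qquad\sum_l\langle\mathbf M_l,\mathcal D_l\mathbf M_l\rangle=-\sum_l\|\mathbf T_l\|^2-\langle\mathbf M,\mathcal D\mathbf M\rangle-\delta\|\mathbf M\|^2 . \tag{8}$$

**Step 3: descent.** Let $\mathbf G_l$ be the skew-symmetric matrix whose only nonzero blocks are $\mathbf M_l$ and $-\mathbf M_l^\top$. Conjugate each $\mathbf P_l$ by $e^{\epsilon\mathbf G_l}$. The objective has no term linear in $\epsilon$, and its coefficient of $\epsilon^2$ is

$$\Big\|\sum_l[\mathbf G_l,\mathbf P_l]\Big\|^2+\sum_l\big\langle[\mathbf G_l,\boldsymbol\Gamma],[\mathbf G_l,\mathbf P_l]\big\rangle=2\Big\|\sum_l\mathcal D_l\mathbf M_l\Big\|^2+2\delta\sum_l\langle\mathbf M_l,\mathcal D_l\mathbf M_l\rangle .$$

By (8), this equals $-2\delta\big(\sum_l\|\mathbf T_l\|^2+\langle\mathbf M,\mathcal D\mathbf M\rangle\big)<0$, which contradicts minimality. Hence $\boldsymbol\Gamma=\mathbf 0$. ∎

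## C. Proof of Theorem 4.1

**Step 1: a lower bound.** List the eigenvalues of $\mathbf X_1,\dots,\mathbf X_L$ as $\xi_1,\dots,\xi_{rL}\ge0$. By the AM–GM inequality,

$$J(\mathbf X)\ge\Phi(\xi):=r\exp\Big(\bar s-\frac1r\sum_i\xi_i\Big)+\sum_ic(\xi_i), \tag{9}$$

with equality exactly when $\boldsymbol\Lambda$ is scalar.

**Step 2: minimizing the bound.** The function $\Phi$ is coercive. Take any minimizer $\xi$, and put $\mu=\exp(\bar s-\frac1r\sum_i\xi_i)$. A positive entry $t$ satisfies $c'(t)=\mu$. Setting this entry to zero changes $\Phi$ by

$$r\mu(e^{t/r}-1)-c(t)\le\mu(e^t-1)-c(t)=c(t)(pe^t-1).$$

Hence $t\ge t_0$. Since $c'$ is injective on $[t_0,\infty)$, all positive entries are equal.

If there are $m$ of them, then $\min\Phi=r\Psi_{\bar s}(m/r)$, and $m$ minimizes this expression over $\{0,\dots,rL\}$. The hypotheses give $1<\bar\tau<L$, and $\bar\tau=(\bar s-\log\mu_*)/t_*$. By Lemma A.2, $m\in\{\lfloor r\bar\tau\rfloor,\lceil r\bar\tau\rceil\}$. In particular $m\ge1$.

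**Step 3: the bound is attained.** Put $\tau_j=\tau(\sigma_j)$ and $\theta_j=(s_j-\log\mu)/t$. Then $\theta_1\ge\dots\ge\theta_r$ and $\sum_j\theta_j=m$. Moreover,

$$\theta_j-\tau_j=a\tau_j+a',\qquad a=\frac{t_*}t-1,\qquad a'=\frac1t\log\frac{c'(t_*)}{c'(t)} .$$

Since $c'$ increases on $[t_0,\infty)$, the numbers $a$ and $a'$ have the same sign. Summing over $j$ gives

$$r\bar\tau|a|+r|a'|=|m-r\bar\tau|<1 .$$

Hence $|a|<1/r$ and $|\theta_j-\tau_j|\le\max\{\tau_j/(r\bar\tau),1/r\}$. This maximum is $1/r$ for $j=r$, and it is at most $\min\{1,L/r\}$ for $j=1$. By the hypotheses, $\theta_r$ and $\theta_1$ lie in $\mathcal I_L$, and so do all $\theta_j$.

Lemma B.1 gives $\operatorname{diag}\{\theta_j\}=\sum_l\mathbf P_l$. The choice $\mathbf X_l=t\mathbf P_l$ has $\boldsymbol\Lambda=\mu\mathbf I$ and $J(\mathbf X)=\min\Phi$. By Lemma A.3, this proves the formula for $R(\mathbf Z)$.

**Step 4: all minimizers.** Since $\min J=\min\Phi$, every minimizer of $J$ gives equality in (9), and its eigenvalues minimize $\Phi$. So it has $\boldsymbol\Lambda=\mu\mathbf I$ and $\mathbf X_l=t\mathbf P_l$, with $m,t,\mu$ as in Steps 2 and 3. Lemma A.3(a) and (b) give the remaining claims. ∎

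## D. Proof of Theorem 3.1

Let $\mathbf C=\mathbf I_N-\frac1N\mathbf 1_N\mathbf 1_N^\top$. Put $\mathbf Y^\circ=\mathbf Y$ in the bias-free setting, and $\mathbf Y^\circ=\mathbf Y\mathbf C$ with bias. Let $\eta_1\ge\dots\ge\eta_r>0$ be the nonzero singular values of $\mathbf Y^\circ$.

In the first case, $\eta_j^2=n_j$. In the second, $\mathbf Y^\circ\mathbf Y^{\circ\top}=\operatorname{diag}(\mathbf n)-\mathbf n\mathbf n^\top/N$, where $\mathbf n=(n_k)_k$. The kernel of this matrix is spanned by $\mathbf 1_K$, and interlacing gives $n_{j+1}\le\eta_j^2\le n_j$.

In both cases the $\eta_j$ are all equal only for balanced data. With bias, this is because equality forces the off-diagonal entries $-n_in_j/N$ to agree, and $K\ge3$.

**Lemma D.1.** *At a global minimizer of (1) there are an SVD $\mathbf Y^\circ=\sum_{j\le r}\eta_j\mathbf u_j\mathbf v_j^\top$ and numbers $\sigma_1\ge\dots\ge\sigma_r\ge0$ such that*

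$$\mathbf Z=\sum_j\sigma_j\mathbf u_j\mathbf v_j^\top,\qquad\lambda_W\mathbf W\mathbf W^\top=\frac1N\sum_j\sigma_j(\eta_j-\sigma_j)\mathbf u_j\mathbf u_j^\top . \tag{10}$$

*The output $\mathbf Z$ minimizes $\frac1{2N}\|\mathbf Z-\mathbf Y^\circ\|^2+R(\mathbf Z)$. If $D\ge3$, then $\eta_j-\Delta\le\sigma_j\le\eta_j$.*

*Proof.* With bias, minimizing over $\mathbf b$ turns the loss into $\frac1{2N}\|\mathbf Z\mathbf C-\mathbf Y^\circ\|^2$. Replacing $\mathbf H_0$ by $\mathbf H_0\mathbf C$ preserves this loss, and it lowers $\Omega$ unless $\mathbf H_0=\mathbf H_0\mathbf C$. So $\mathbf Z=\mathbf Z\mathbf C$ at a minimizer. We have $\|\mathbf Z'-\mathbf Y^\circ\|\ge\|\mathbf Z'\mathbf C-\mathbf Y^\circ\|$ for every $\mathbf Z'$. Hence the minimizer also solves the bias-free problem with target $\mathbf Y^\circ$.

In both settings, then, $\mathbf Z$ minimizes the stated function. Since $R$ depends only on singular values, $\mathbf Z$ and $\mathbf Y^\circ$ give equality in von Neumann's trace inequality. They therefore have a common ordered SVD. Stationarity in $\mathbf W$ gives $\lambda_W\mathbf W\mathbf W^\top=\frac1N(\mathbf Y^\circ-\mathbf Z)\mathbf Z^\top$. This matrix is positive semidefinite, so $\sigma_j(\mathbf Z)\le\sigma_j(\mathbf Y^\circ)$ for all $j$. This proves (10) and the upper bound.

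Let $\delta=\eta_j-\sigma_j$, and add $\epsilon\mathbf u_j\mathbf v_j^\top$ to $\mathbf Z$. By Corollary A.4,

$$\frac{2\epsilon\delta-\epsilon^2}{2N}\le R(\epsilon\mathbf u_j\mathbf v_j^\top).$$

By (6), the right side is at most $\gamma\epsilon$, so $\epsilon\downarrow0$ gives $\delta\le N\gamma$. For $\epsilon=\delta\le\sqrt{n_1}$ it is at most $\rho$, so $\delta^2\le2N\rho$. ∎

*Proof of Theorem 3.1.* By Lemma D.1, $\mathbf Z$ has rank $r$, and all its levels lie in $[\tau_-,\tau_+]$. By (2), Theorem 4.1 applies. It gives the form of the blocks. It also gives ($\mathcal{NC}2$), because $\operatorname{col}\mathbf Z=\operatorname{col}\mathbf Y^\circ$. Next, $\operatorname{row}\mathbf H_0=\operatorname{row}\mathbf Y^\circ\subseteq\operatorname{row}\mathbf Y$. This proves ($\mathcal{NC}1$) for $l=0$, and hence for all $l$.

Now consider the bias-free setting. By (10), $\sigma_j(\eta_j-\sigma_j)=N\mu$ for all $j$. Since $\sigma_j\ge\eta_j-\Delta\ge\eta_j/2$, the number $\sigma_j$ is the larger root of this equation, namely $\kappa_j\sqrt{n_j}$. The $\mathbf u_j$ are eigenvectors of $\operatorname{diag}(\mathbf n)$, so $\mathbf Z=\operatorname{diag}\{\kappa_k\}\mathbf Y$.

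The columns of $\mathbf H_L$ lie in $\operatorname{row}\mathbf W$, so $\mathbf H_L=(\lambda_W/\mu)\mathbf W^\top\mathbf Z$. Also $\mathbf V\mathbf V^\top=\mathbf Y^\top\operatorname{diag}\{1/n_k\}\mathbf Y$. These identities give ($\mathcal{NC}3$).

In particular, the class-means of layers $0$ and $L$ are orthogonal. Suppose that they are orthogonal at every layer. Then the $\mathbf h_{l-1,k}$ form an orthogonal basis of $\operatorname{row}\mathbf W$. Since $(\mathbf I+\mathbf A_l)^2=\mathbf I+(e^{2t}-1)\boldsymbol\Pi_l$, orthogonality at layer $l$ makes $\boldsymbol\Pi_l$ diagonal in this basis. So each block multiplies each class-mean by $1$ or by $e^t$, and

$$\frac{\gamma\sigma_k}\mu=\frac{\|\mathbf h_{L,k}\|}{\|\mathbf h_{0,k}\|}\in\{e^{it}:i=0,\dots,L\}. \tag{11}$$

Thus $\sigma_j/\sigma_k$ is an integer power of $e^t\ge D/2$. For the two classes in the statement, however,

$$1<\frac{\sigma_j}{\sigma_k}\le\frac{\sqrt{n_j}}{\sqrt{n_k}-\Delta}<\frac D2,$$

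which is a contradiction. ∎

For Remark 3.3, balanced data give $\gamma\sigma_k/\mu=e^{mt/K}$ with $|m/K-\tau(\sigma_k)|<1/K$. Under the hypothesis of the remark, $m/K$ is not an integer, so (11) fails again.

## E. Proofs of Theorems 3.4 and 3.5

### E.1. Proof of Theorem 3.4

For $D\le2$, the function $J$ is strictly convex. It is invariant under permuting the blocks and under conjugating all $\mathbf X_l$ by a diagonal sign matrix. Its unique minimizer therefore has all $\mathbf X_l$ equal and diagonal. This recovers the formula of Boix-Adserà (2025, Theorem 2.1):

$$R(\mathbf Z)=\sum_j\min_{x_j\ge0}\big[\gamma\sigma_je^{-Lx_j}+Lc(x_j)\big].$$

For $\sigma_j>0$, put $\mu_j=\gamma\sigma_je^{-Lx_j}$ at the optimal $x_j$. Either $c'(x_j)=\mu_j$, or $x_j=0$ and $\mu_j\le c'(0)$. So $x_j$ is a nondecreasing function of $\mu_j$. Since $\gamma\sigma_j=\mu_je^{Lx_j}$, it follows that $\mu_j$ is a strictly increasing function of $\sigma_j$.

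Stationarity in $\sigma_j$ gives $\sigma_j(\eta_j-\sigma_j)=N\mu_j$. If $\eta_i>\eta_j$ and $\sigma_j>0$, then $\sigma_i\ge\sigma_j$, and equality would force $\eta_i=\eta_j$. Hence

$$\eta_i>\eta_j,\quad\sigma_j>0\quad\Longrightarrow\quad\mu_i>\mu_j. \tag{12}$$

Set $\mu_j=0$ when $\sigma_j=0$. By (10), $\lambda_W\mathbf W\mathbf W^\top=\sum_j\mu_j\mathbf u_j\mathbf u_j^\top$. In the bias-free setting, $\lambda_W\|\mathbf w_k\|^2$ is a convex combination of the $\mu_i$ with $\eta_i^2=n_k$, so (12) gives the first claim. With bias, an ETF requires all $\mu_j$ to be equal and positive. By (12), all $\eta_j$ are then equal, so the data are balanced. ∎

### E.2. Proof of Theorem 3.5

Suppose that the theorem fails. Then there is a sequence of instances with $r\to\infty$ and $\tau_\pm\to\tau^\circ$, each having a global minimizer with an OF or ETF classifier. The function $J/\lambda$ depends only on $D$, $L$ and the levels of $\mathbf Z$. So we may take $\lambda=1$ when working with $J$.

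In both settings $\eta_1>\eta_2=\dots=\eta_r$. By (10), the products $\sigma_j(\eta_j-\sigma_j)$ are all equal, and $\sigma_j\ge\eta_j/2$. Hence $\sigma_1>\sigma_2=\dots=\sigma_r$. All $s_j$ tend to $s:=\log\mu_*+\tau^\circ t_*$.

By Lemma A.3(a), some minimizer of $J$ has $\boldsymbol\Lambda=\mu\mathbf I$. The $\mathbf X_l$ are not all zero, since $\mathbf S$ is not scalar. By Lemma A.5, $\mathbf X_l=t\mathbf P_l$ for projections $\mathbf P_l$ and a common $t\ge t_0$. The matrix

$$\boldsymbol\Theta=\sum_l\mathbf P_l=\frac{\mathbf S-(\log\mu)\mathbf I}t$$

has eigenvalues $\theta+\delta,\theta,\dots,\theta$, where $\delta>0$ and $\delta\to0$. Passing to a subsequence, its mean eigenvalue $\bar\theta\in[0,L]$ converges to some $\theta_\infty$.

**Step 1: $\theta_\infty\in\mathcal I_L$.** We adapt Tits's dimension count for quivers (see Bernstein et al., 1973). Split $\mathbb C^r$ into orthogonal subspaces that are invariant and irreducible under the $\mathbf P_l$. Work on one of them, of dimension $q$. Let $m_l$ be the rank of $\mathbf P_l$ there. The mean eigenvalue $x=\frac1q\sum_lm_l$ of $\boldsymbol\Theta$ on this subspace satisfies $|x-\bar\theta|\le\delta$.

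The matrices $\mathbf T$ that commute with $\boldsymbol\Theta$ form a space of dimension at least $(q-1)^2+1$. Impose on them the $\sum_lm_l(q-m_l)$ linear conditions $(\mathbf I-\mathbf P_l)\mathbf T\mathbf P_l=\mathbf 0$. Every solution satisfies

$$\sum_l\|\mathbf P_l\mathbf T(\mathbf I-\mathbf P_l)\|^2=\sum_l\big(\|\mathbf P_l\mathbf T\|^2-\|\mathbf T\mathbf P_l\|^2\big)=\operatorname{tr}\big(\mathbf T^*[\boldsymbol\Theta,\mathbf T]\big)=0 .$$

So every solution commutes with all $\mathbf P_l$, and is scalar by Schur's lemma. Counting dimensions and applying the Cauchy–Schwarz inequality, we obtain

$$(q-1)^2\le\sum_lm_l(q-m_l)\le q^2\,\frac{x(L-x)}L .$$

If $\theta_\infty\notin\mathcal I_L$, this bounds $q$ by a constant $q_0$ for all late terms of the sequence. Once $r>q_0$, there are at least two subspaces. Let $q_1$ be the dimension of the one containing the eigenvalue $\theta+\delta$, and let $q_2$ be the dimension of another. The traces $q_1\theta+\delta$ and $q_2\theta$ are integers, so $q_2\delta$ is a positive integer. Then $\delta\ge1/q_0$, which contradicts $\delta\to0$.

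For $L\le3$ the window is empty, so the proof is complete. Assume now that $L\ge4$.

**Step 2: a cheaper factorization.** We use the spatial and Naimark dualities (Bownik et al., 2015, Theorems 2.5 and 2.6). If $x\mathbf I_q$ is a sum of $L$ real projections, then so is $(L-x)\mathbf I_q$. If also $x>1$, then so is $\frac x{x-1}\mathbf I_{(x-1)q}$.

Following Kruglyak et al. (2002), put $x_0=0$ and $x_{i+1}=(L-x_i)/(L-x_i-1)$. This map is strictly increasing on $[0,\alpha_L]$, fixes $\alpha_L$, and lies above the identity on $[0,\alpha_L)$. So $x_i$ increases strictly to $\alpha_L$. By the dualities, each $x_i$ and each $L-x_i$ is the value of a scalar sum of $L$ projections.

Since $\tau^\circ\notin\mathcal I_L$ and $\theta_\infty\in\mathcal I_L$, one of these values, say $\theta'$, lies strictly between $\max\{0,\tau^\circ\}$ and $\theta_\infty$. By Lemma A.2, $\Psi_s(\theta')<\Psi_s(\theta_\infty)$.

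Write $\theta'\mathbf I_q=\sum_l\mathbf P'_l$, and let $t'$ attain $\Psi_s(\theta')$. Let $\mathbf X'_l$ consist of $\lfloor r/q\rfloor$ diagonal copies of $t'\mathbf P'_l$, padded with zeros. Then $J(\mathbf X')/r\to\Psi_s(\theta')$. On the other hand, $\Psi_s$ is continuous at $\theta_\infty>0$, so

$$\frac{J(\mathbf X)}r=e^{\bar s-\bar\theta t}+\bar\theta c(t)\ge e^{-|\bar s-s|}\Psi_s(\bar\theta)\longrightarrow\Psi_s(\theta_\infty).$$

This contradicts the minimality of $\mathbf X$. ∎

## F. Proof of Theorem 4.2

Put $\mu_0=c'(t_0)$ and $\omega=(\mu_0/\mu_*)e^{-3t_*}<1$. The number $\omega$ depends only on $D$. Choose an integer $j=j_D\ge5$, and then $\varepsilon_D>0$, such that

$$(1+jt_*)e^{-jt_*}\le\frac\omega2,\qquad\varepsilon_D\,\frac{\mu_*}\lambda\,e^{jt_*}\le\omega .$$

Take a global minimizer. If $\mathbf Z=\mathbf 0$, then $\mathbf W=\mathbf 0$ and there is nothing to prove. Otherwise, let $r=\operatorname{rank}\mathbf Z$, let $\mathbf X$ be given by Lemma A.3, and put $\mathbf G=-\nabla g(\mathbf Z+\mathbf b\mathbf 1_N^\top)$. We verify the hypotheses of Theorem 4.1.

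**Step 1: the gradient is small.** Let $(\mathbf u,\mathbf v)$ be a top singular pair of $\mathbf G$, and let $\delta=(\mu_*/\gamma)e^{jt_*}$. Add $\delta\mathbf u\mathbf v^\top$ to $\mathbf Z$. By smoothness and Corollary A.4,

$$0\le-\delta\|\mathbf G\|_{\rm op}+\frac{\delta^2}{2N}+\mu_*(1+jt_*).$$

Dividing by $\gamma\delta$ and using $\lambda\le\varepsilon_DN\gamma^2$ gives $\|\mathbf G\|_{\rm op}\le\omega\gamma$.

**Step 2: the smallest level.** Stationarity in $\mathbf W$ gives $\lambda_W\mathbf W=\mathbf G\mathbf H_L^\top$, so $\lambda_W\mathbf W\mathbf W^\top=\mathbf G\mathbf Z^\top$. By Lemma A.3(a), the least eigenvalue of $\boldsymbol\Lambda$ satisfies

$$\mu_{\min}=\sigma_r(\mathbf G\mathbf Z^\top)\le\omega\gamma\sigma_r<\gamma\sigma_r .$$

By Lemma A.5, every $\mathbf X_l$ preserves the eigenspace of $\mu_{\min}$. If they all vanished there, $\mu_{\min}$ would be an eigenvalue of $e^{\mathbf S}$, and hence at least $\gamma\sigma_r$. So some $\mathbf X_l$ has a positive eigenvalue there, and Lemma A.5 gives $\mu_{\min}\ge\mu_0$. Thus $\gamma\sigma_r\ge\mu_0/\omega=\mu_*e^{3t_*}$, that is,

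$$\tau(\sigma_r)\ge3\ge\alpha_L+\frac1r.$$

**Step 3: the largest level.** Let $y$ be the $(1,1)$ entry of $\sum_l\mathbf X_l$. Then $\operatorname{tr}\boldsymbol\Lambda\ge e^{s_1-y}$, and Lemma A.2 gives $\sum_l\operatorname{tr}c(\mathbf X_l)\ge\mu_*y$. Therefore

$$f^*\ge J(\mathbf X)\ge e^{s_1-y}+\mu_*y\ge\mu_*\big(1+t_*\tau(\sigma_1)\big).$$

It follows that $\tau(\sigma_1)\le L-j_D\le L-\alpha_L-1$.

Theorem 4.1 now gives $\lambda_W\mathbf W\mathbf W^\top=\mu\mathbf U\mathbf U^\top$ with $\mu>0$. For CE, every column of $\mathbf G$ sums to zero, so $\lambda_W\mathbf 1_K^\top\mathbf W=\mathbf 1_K^\top\mathbf G\mathbf H_L^\top=\mathbf 0$. ∎
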